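# How Thin Can an Efficiently Learned Junction Tree Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chechetka and Guestrin showed that a distribution over $n$ discrete variables with a junction tree of constant treewidth $k$ can be PAC-learned at treewidth $k$ in polynomial time, provided the tree is strongly connected. We determine the cost of removing this assumption, for learners that output a junction tree over the observed variables and run in time polynomial in $n$ and the domain size $d$.

We give an algorithm that needs no further assumption on the distribution and outputs treewidth $O(k\log n/\log\log n)$. For every fixed $k\ge2$ this is optimal up to an absolute constant, under the randomized Exponential Time Hypothesis (ETH), already for $d\le(\log n)^8$. When $d$ is part of the input, no constant treewidth can be guaranteed unless NP = RP. For binary variables, the randomized ETH implies that no algorithm running in time $(n/\varepsilon)^{\mathrm{poly}(k)}$ guarantees treewidth $2^{o(k)}$. The case in which both $k$ and $d$ are fixed is not settled by our lower bounds.

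## 1 Introduction

A junction tree of small treewidth stores a distribution compactly and supports exact inference. Suppose that data come from such a model. Can we efficiently find a thin junction tree that approximates it?

For treewidth one, the Chow–Liu algorithm does so [4, 8]. For treewidth $k>1$, maximizing likelihood on arbitrary data is NP-hard [17], but this says nothing about data that fit the model exactly. Narasimhan and Bilmes [15] studied that case with an algorithm that is exponential in general. Chechetka and Guestrin [6] obtained polynomial time for *strongly connected* junction trees, in which the dependencies inside cliques are bounded away from zero and no separator is repeated.

One might expect that dropping strong connectivity costs only a constant factor in treewidth. For graphs, a simple recursion approximates treewidth within such a factor [16]. We show that distributions behave differently: the treewidth of the output must grow with $n$. Our contributions are the following.

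- **An algorithm** (Theorem 7). From samples of any distribution of treewidth $k$, it finds a junction tree of treewidth $O(k\log n/\log\log n)$ with KL error $\varepsilon$, in time $\mathrm{poly}(n^k,d^k,1/\varepsilon)$. It needs neither positivity nor strong connectivity, and it tolerates a small known misfit.
- **A matching lower bound** (Theorem 12). For every fixed $k\ge2$, under the randomized ETH, no polynomial-time learner achieves treewidth $k\log n/(400\log\log n)$. This holds with domains of polylogarithmic size, and even if KL error $\sqrt n$ is allowed.
- **An exponential loss for binary variables** (Theorem 12). Under the same hypothesis, time $(n/\varepsilon)^{\mathrm{poly}(k)}$ does not suffice to guarantee treewidth $2^{k/25}$ for all $n$ and $k$.

Both bounds come from one phenomenon. A distribution with zeros need not have a unique minimal graph, because different variables can carry the same information. Finding a small separator for each part of the model is easy. Choosing separators that fit into one tree is hard.

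## 2 Junction trees and their error

Let $P$ be a distribution over a set $V$ of $n$ variables, each with at most $d$ values. Logarithms are natural unless a base is shown. Write $I(A,B\mid S)=H(A\mid S)-H(A\mid B\cup S)$, where the sets may overlap. The chain rule gives

$$I(A',B'\mid S')\le I(A,B\mid S)\quad\text{if }A'\subseteq A,\ B'\subseteq B,\ S\subseteq S'\subseteq S\cup A\cup B. \tag{1}$$

**Definition 1.** A *junction tree* $T$ is a tree whose nodes are labelled by subsets of $V$, called *cliques*, such that the cliques containing any given variable form a nonempty subtree. The *separator* of an edge is the intersection of its two cliques. The *width* (treewidth) of $T$ is its largest clique size minus one. Its *error* is

$$\mathrm{err}(T)=\sum_{\text{cliques }C}H(C)-\sum_{\text{separators }S}H(S)-H(V). \tag{2}$$

We allow empty and nested cliques. It is standard [14, 17] that $\mathrm{err}(T)$ is the minimum of $KL(P,P')$ over distributions $P'$ that are products of nonnegative functions on the cliques. We say that $P$ is *$k$-JT representable* if some junction tree of width at most $k$ has error zero.

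Let $G(T)$ be the graph that joins two variables when they share a clique. Then

$$I(A,B\mid S)\le\mathrm{err}(T)\quad\text{whenever }S\text{ separates }A\text{ from }B\text{ in }G(T). \tag{3}$$

Indeed, the minimizing $P'$ makes $A$ and $B$ independent given $S$. The left side is the least divergence from the marginal of $P$ to a distribution with this independence, and marginalizing does not increase divergence.

We use three standard facts about tree decompositions [9].

- **(G1)** Pairwise adjacent variables of $G(T)$ lie in a common clique.
- **(G2)** If all cliques have fewer than $q$ variables, then $G(T)$ has no $K_q$ minor.
- **(G3)** For any nonnegative weights on $V$, there is a clique $C$ such that each component of $G(T)-C$ has at most half the total weight.

**Definition 2.** A *learner of width $w$ for treewidth $k$* receives $n,d,\varepsilon$ and independent samples from a $k$-JT representable distribution. With probability at least $2/3$, it outputs a junction tree over $V$ of width at most $w$ and error at most $\varepsilon$. For fixed $k$, it is *efficient* if it runs in time $\mathrm{poly}(n,d,1/\varepsilon)$.

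## 3 Structure learning

Put $\kappa=k+1$. In this section we assume that some unknown junction tree $T^*$ of width at most $k$ has error at most a known value $\varepsilon_0$. For a representable distribution, $\varepsilon_0=0$. We also assume an oracle $\hat I$ that approximates $I(A,B\mid S)$ within $\Delta$ whenever $|A\cup B\cup S|\le2\kappa$. Section 4 implements it from samples. Set

$$\delta=\varepsilon_0+2\Delta,\qquad \eta=n\kappa\delta.$$

For disjoint sets $R,W$, define

$$\mathrm{leak}(R,W)=I(R,V\setminus R\mid W)=H(R\mid W)-H(R\mid V\setminus R).$$

We call $W$ a *boundary* of $R$. Enlarging $W$ within $V\setminus R$ cannot increase the leak.

### 3.1 Partitions from local tests

We begin with the partitioning procedure of [6]. Fix $C\subseteq V$ with $|C|\le\kappa$. Call a set $E\subseteq V\setminus C$ *tight* if $2\le|E|\le\kappa$ and

$$\hat I(E_1,E_2\mid C)>\varepsilon_0+\Delta$$

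for every partition of $E$ into two nonempty sets. Let $\Pi(C)$ be the finest partition of $V\setminus C$ that splits no tight set.

The next lemma is a form of Lemmas 4 and 7 of [6]. We include a proof for completeness.

**Lemma 3.**

1. *Every $K\in\Pi(C)$ has $\mathrm{leak}(K,C)\le\eta$.*
2. *For any nonnegative weights on $V$, some $C$ with $|C|\le\kappa$ leaves at most half the total weight in each part of $\Pi(C)$.*

*Proof.* (1) Take $E\subseteq V\setminus C$ with $|E|\le\kappa$. A set that is neither tight nor a singleton can be split into two parts with conditional mutual information at most $\delta$. Splitting repeatedly gives blocks $E_i$, each tight or a singleton, with

$$\sum_iH(E_i\mid C)-H(E\mid C)\le k\delta.$$

Each block lies inside $K$ or outside it. By subadditivity,

$$I(E\cap K,E\setminus K\mid C)\le k\delta. \tag{4}$$

Root $T^*$, and order the variables by first appearance in a top-down traversal. Let $\mathrm{pa}(v)$ be the earlier variables in the highest clique containing $v$. This set separates $v$ from all other earlier variables.

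Put $K'=V\setminus(K\cup C)$. For $v\notin C$, let $K(v)$ be whichever of $K,K'$ contains $v$. Then

$$\begin{aligned}
H(K\mid C)+H(K'\mid C)&\le\sum_{v\notin C}H\big(v\mid(\mathrm{pa}(v)\cap K(v))\cup C\big)\\
&\le\sum_{v\notin C}\big[H(v\mid\mathrm{pa}(v)\cup C)+k\delta\big]\\
&\le H(V\mid C)+n(\varepsilon_0+k\delta).
\end{aligned}$$

The second line uses (1) and (4) with $E=(\{v\}\cup\mathrm{pa}(v))\setminus C$. The third uses (3) and the chain rule. Hence $\mathrm{leak}(K,C)\le n\kappa\delta$.

(2) Take the clique $C$ of $T^*$ given by (G3). By (3), a set meeting two components of $G(T^*)-C$ is not tight. So every part of $\Pi(C)$ lies within one component. ∎

We say that a set $C$ as in part 2 *halves* the weights. It can be found by trying all sets of size at most $\kappa$.

### 3.2 Keeping boundaries small

**Lemma 4.** *If $R\cap W=\emptyset$ and $K\in\Pi(C)$, then*

$$\mathrm{leak}\big(R\cap K,\ (W\cap K)\cup C\big)\le\mathrm{leak}(R,W)+2\eta.$$

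*Proof.* Put $R'=R\cap K$. We enlarge the conditioning set of $R'$ in three steps:

$$(W\cap K)\cup C\ \subseteq\ W\cup C\ \subseteq\ W\cup C\cup(K\setminus R)\ \subseteq\ V\setminus R'.$$

The first and third steps add only variables outside $K$, to a set that already contains $C$. By (1), each lowers the conditional entropy of $R'$ by at most $\mathrm{leak}(K,C)\le\eta$. The second step adds only variables outside $R$, to a set that already contains $W$. It lowers the entropy by at most $\mathrm{leak}(R,W)$. ∎

If $C$ halves $W$, this lemma replaces a large boundary by a smaller one. For graphs, the same step drives the algorithm of Robertson and Seymour [16]. There, the vertices of $C$ outside $R\cup W$ can be discarded. Here they may be essential, since they may summarize the discarded half of $W$. They can, however, be exchanged for an older boundary.

**Lemma 5.** *If $R\subseteq Q$, $\Omega\cap Q=\emptyset$ and $W\cap R=\emptyset$, then*

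$$\mathrm{leak}\big(R,\Omega\cup(W\cap Q)\big)\le\mathrm{leak}(R,\Omega\cup W)+\mathrm{leak}(Q,\Omega).$$

*Proof.* The difference between the first two leaks is $I(R,W\setminus Q\mid\Omega\cup(W\cap Q))$. By (1), this is at most $I(Q,V\setminus Q\mid\Omega)$. ∎

### 3.3 Assembling the junction tree

Fix an integer $b\ge2$. Each call of the algorithm shrinks its set of variables by a factor $b$. It places $O(\kappa b)$ new variables in one clique, but passes only $O(\kappa)$ of them to any one child.

> **Algorithm 1: Build$(Q,\Omega)$.** The initial call is Build$(V,\emptyset)$.
>
> 1. Set $D=\emptyset$ and $\mathbb L=\{(Q,\emptyset)\}$. Throughout the call, a set $R\subseteq Q$ has weight
> $$\mathrm{wt}(R)=\frac{b\,|R|}{|Q|}+\frac{|R\cap D|}{8\kappa}.$$
> 2. While some $(R,W)\in\mathbb L$ has $\mathrm{wt}(R)>1$, *split* it:
>    - Find $C$ that halves the unit weights on $W$.
>    - Find $C'$ that halves the current weights on $R$.
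>    - Replace $(R,W)$ by the pairs $\big(R\cap K\cap K',\ (W\cap K)\cup C\cup C'\big)$, for $K\in\Pi(C)$ and $K'\in\Pi(C')$, omitting pairs with empty first component.
>    - Add $(C\cup C')\cap Q$ to $D$.
> 3. Create the clique $\Omega\cup D$.
> 4. For each $(R,W)\in\mathbb L$ with $R\not\subseteq D$, attach to this clique the tree returned by
> $$\text{Build}\big(R\setminus D,\ \ \Omega\cup(W\cap Q)\cup(R\cap D)\big).$$

The second term of the weight is needed because a split can add to $D$ variables that lie in other members of $\mathbb L$.

**Theorem 6.** *Algorithm 1 returns a junction tree whose cliques have size at most $12\kappa\log_bn+8\kappa b$. Its error is at most $\Lambda\delta$, where*

$$\Lambda=32\,\kappa\,b\,n^{2+1/\log_2b}.$$

*Proof.* **A call makes at most $4b$ splits.** Consider the potential

$$\Phi=\sum_{(R,W)\in\mathbb L}\max\{0,\ \mathrm{wt}(R)-\tfrac12\},$$

which starts below $b$. A split replaces a set of weight $\ell>1$ by disjoint pieces, each of weight at most $\ell/2$. Before $D$ is updated, these pieces contribute at most $\ell-1$ to $\Phi$. This is immediate in each of the cases that none, one, or at least two of them weigh more than $1/2$. So $\Phi$ falls by at least $1/2$.

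The sets $R$ in $\mathbb L$ are disjoint, so adding at most $2\kappa$ variables to $D$ raises $\Phi$ by at most $1/4$. There are therefore at most $4b$ splits, and $|D|\le8\kappa b$.

**Width.** Every pair has $|W|\le4\kappa$, since a split produces boundaries of size at most $|W|/2+2\kappa$. At the end of the loop, $|R|\le|Q|/b$ and $|R\cap D|\le8\kappa$. Thus the recursion has depth at most $\log_bn$, and $|\Omega|$ grows by at most $12\kappa$ per level.

**The output is a junction tree.** Within a call, $W\cap Q\subseteq D$ for every pair, and $Q$ is the disjoint union of $D$ and the sets $R\setminus D$. Hence the sets $D$ of all calls partition $V$, and the set $\Omega$ of each child lies in its parent's clique.

The cliques containing a variable therefore form a subtree, rooted at the call that puts the variable in $D$. The separator above a call is its set $\Omega$. Every call has nonempty $D$ or at least two children, so there are at most $2n$ calls.

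**Error.** Applying Lemma 4 twice per split shows that every pair in a call satisfies

$$\mathrm{leak}(R,\Omega\cup W)\le\mathrm{leak}(Q,\Omega)+16b\eta.$$

By Lemma 5 and (1), each child call $(Q',\Omega')$ then satisfies

$$\mathrm{leak}(Q',\Omega')\le2\,\mathrm{leak}(Q,\Omega)+16b\eta.$$

The root has leak zero. So every call has leak at most $16b\eta\,2^{\log_bn}$.

List the calls from the top down. For each call, let $U$ be the union of the earlier sets $D$. Then $\Omega\subseteq U\subseteq V\setminus Q$, and (2) gives

$$\mathrm{err}(T)=\sum_{\text{calls}}\big[H(D\mid\Omega)-H(D\mid U)\big]\le\sum_{\text{calls}}\mathrm{leak}(Q,\Omega)\le2n\cdot16b\eta\,n^{1/\log_2b}=\Lambda\delta.\qquad∎$$

## 4 Sample complexity

**Theorem 7.** *Suppose that $P$ has a junction tree of width at most $k$ and error at most a given $\varepsilon_0\ge0$. For $\varepsilon,\gamma\in(0,1)$, an algorithm using $\mathrm{poly}(n^k,d^k,1/\varepsilon,\log(1/\gamma))$ samples and time outputs, with probability at least $1-\gamma$, a junction tree with*

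$$\text{width}\le(24+o(1))\,(k+1)\frac{\log n}{\log\log n},\qquad \mathrm{err}\le\varepsilon+(k+1)\,n^{2+o(1)}\varepsilon_0.$$

*Proof.* Take $b=\max\{2,\lceil\sqrt{\log n}\rceil\}$ and $\Delta=\varepsilon/(2\Lambda)$ in Theorem 6. It remains to implement the oracle.

On at most $J=d^{2\kappa}$ outcomes, $O((J+\log(1/\gamma'))/\tau^2)$ samples give total variation error at most $\tau$ with probability $1-\gamma'$. The empirical entropy then has error $O(\tau\log(J/\tau))$. Each conditional mutual information is a signed sum of four entropies. By a union bound over all sets of at most $2\kappa$ variables, it suffices to use

$$O\!\left(\frac{d^{2\kappa}+\kappa\log n+\log(1/\gamma)}{\Delta^2}\,\log^2\frac{d^{2\kappa}}{\Delta}\right)$$

samples. Computing all partitions takes $n^{O(k)}$ tests. Each of the at most $8bn$ splits scans $n^{O(k)}$ partitions. If inaccurate estimates leave no halving set, the algorithm stops and reports failure. ∎

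The parameters can be fitted afterwards. Suppose that the output has width $w$. Estimate each clique marginal from $s$ fresh samples by the add-one rule, and multiply the resulting conditionals of $D$ given $\Omega$. The add-one rule on $J$ outcomes has expected KL error at most $J/(s+1)$. The fitted model therefore has expected divergence at most $\mathrm{err}(T)+2nd^{w+1}/(s+1)$.

For fixed $k$, this step is polynomial whenever $d=(\log n)^{O(1)}$. If $d$ is also fixed, the learned tables have total size $n^{1+o(1)}$.

By (2), polynomially many samples also suffice to find a tree of width $k$ by exhaustive search. The obstacle in the next section is thus purely computational.

## 5 A matching lower bound

We construct a distribution in which each of many bits is a conjunction of a long sequence of tests. Any accurate junction tree must nearly determine each such bit within one clique. A narrow clique cannot hold all the tests, so it must use a variable that summarizes some of them. Choosing these summaries without creating a large complete minor amounts to satisfying a formula.

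### 5.1 The distribution

Let $\varphi$ be a formula with $m$ nonempty clauses of at most three literals, in which every variable occurs. We assume that each clause is entirely positive or entirely negative. Any 3-CNF can be put in this form with linear growth: introduce $v'$ for each variable $v$, replace $\neg v$ by $v'$, and add the clauses $v\vee v'$ and $\neg v\vee\neg v'$.

Fix $q\ge4$. For each pair $i<j$ in $\{1,\dots,q\}$, make a copy $\varphi_{ij}$ of $\varphi$ on its own Boolean variables. Give its positive clauses the *terminal* $i$ and its negative clauses the terminal $j$. Write $\mathrm{tm}(c)$ for the terminal of a clause $c$. Let $\mathcal C$ be the set of all clauses of all copies. Put

$$N=|\mathcal C|=m\tbinom q2,\qquad h=2q,\qquad\theta=N^{-6q}.$$

A *node* is a sequence $u$ of at most $h$ clauses. The root is the empty sequence, the children of $u$ are the sequences $uc$, and sequences of length $h$ are leaves.

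**Random choices.** Draw independent uniform *symbols* from $\mathcal C$: one symbol $\xi_{\rm root}$, and one symbol $\xi_{u,i}$ for every internal node $u$ and terminal $i$. Assign symbols to nodes by

$$\xi(\text{root})=\xi_{\rm root},\qquad \xi(uc)=\xi_{u,\mathrm{tm}(c)}.$$

Siblings with the same terminal thus share a symbol. The root is *active*. A child $uc$ is active if $u$ is active and $\xi(u)=c$. The active nodes form one path from the root to a leaf.

Fix a clause $c_*$. For a leaf $\ell$, let $F_\ell=1$ if $\ell$ is active and $\xi(\ell)=c_*$, and let $F_\ell=0$ otherwise. Each leaf also has $q$ independent fair coins.

**Observed variables.** The distribution $P_{\varphi,q}$ is the joint law of the following variables.

- $X_{\rm root}=\xi_{\rm root}$, and $X_{u,i}=(\xi(u),\xi_{u,i})$ for each internal node $u$ and terminal $i$.
- $Y_{u,v}$, for each internal node $u$ and each Boolean variable $v$ of a copy. It equals $\xi(u)$ if $u$ is active and $v$ occurs in the clause $\xi(u)$. Otherwise it equals $\bot$.
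- $Z_{\ell,i}$, for each leaf $\ell$ and $i\le q$. It is the product of $F_\ell$ and the $i$th coin of $\ell$.

An $X$ variable *holds* the symbols that form its coordinates. It holds at most two.

The domains have size at most $N^2$. There are at most $2N^h$ nodes, with at most $4N$ variables each, in addition to $X_{\rm root}$. So the number $n_0$ of variables satisfies $N^{2q}\le n_0\le N^{3q}$. Samples can be generated in time polynomial in $n_0$, without solving $\varphi$.

**Lemma 8.** *If $\varphi$ is satisfiable, then $P_{\varphi,q}$ is 2-JT representable.*

*Proof.* Use one satisfying assignment in every copy. For a variable $v$ of $\varphi_{ij}$, put $\tau(v)=i$ if $v$ is true and $\tau(v)=j$ otherwise. Every clause $c$ contains a variable $v(c)$ with $\tau(v(c))=\mathrm{tm}(c)$. Define

$$x(uc)=X_{u,\mathrm{tm}(c)},\qquad y(uc)=Y_{u,v(c)}.$$

At the root, put $x=X_{\rm root}$ and omit $y$. The variable $x(u)$ determines $\xi(u)$. The variable $y(uc)$ equals $c$ exactly when $uc$ is active.

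Give each node $u$ a base clique $\{y(u),x(u)\}$. For an internal node $u$:

- attach each clique $\{y(u),x(u),X_{u,i}\}$ to the base clique;
- attach each clique $\{y(u),X_{u,\tau(v)},Y_{u,v}\}$ to the preceding clique with $i=\tau(v)$;
- attach the base clique of $uc$ to the clique just created for $v(c)$, which contains it.

For a leaf $\ell$, attach each clique $\{y(\ell),x(\ell),Z_{\ell,i}\}$ to its base clique. This is a junction tree of width two.

The variables can be generated from the top down. Each $X_{u,i}$ is generated from $x(u)$ and a fresh symbol. Each $Y_{u,v}$ is a function of $y(u)$ and $X_{u,\tau(v)}$. Each $Z_{\ell,i}$ is generated from $y(\ell)$, $x(\ell)$ and a fresh coin. Hence $P_{\varphi,q}$ is a product of functions on the cliques. ∎

### 5.2 A thin, accurate tree reveals a satisfying assignment

A junction tree $T$ defines a *candidate assignment* for each internal node $u$ and pair $i<j$. A variable $v$ of $\varphi_{ij}$ is set to true exactly when $Y_{u,v}$ is adjacent in $G(T)$ to a holder of $\xi_{u,i}$. All candidates can be listed in polynomial time.

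**Lemma 9.** *If all cliques of $T$ have fewer than $q$ variables and $\mathrm{err}(T)<\theta$ for $P_{\varphi,q}$, then some candidate satisfies $\varphi$.*

*Proof.* Suppose that no candidate does.

**Step 1: the holders of each $\xi_{u,i}$ induce a connected subgraph.** Let $O$ be the set of all variables that do not hold $\xi_{u,i}$.

With probability at least $1-2/q\ge1/2$, the clause $\xi(u)$ has a terminal other than $i$. On this event no child $uc$ with terminal $i$ is active, so $O$ is determined by the other symbols and the coins. Conditioning on those symbols and coins gives

$$H(\xi_{u,i}\mid O)\ge\tfrac12\log N.$$

If the holders split into two nonempty sets with no edge between them, both sets would determine $\xi_{u,i}$. Then (3) would give $\mathrm{err}(T)\ge\frac12\log N>\theta$.

**Step 2: every internal node has an unserved clause.** Call a clause $c$ *served at $u$* if, for some variable $v$ of $c$, the variable $Y_{u,v}$ is adjacent to a holder of $\xi(uc)$.

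Suppose that every clause is served at $u$, and fix $i<j$. The candidate for $(u,i,j)$ satisfies all positive clauses, so it falsifies a negative clause. All variables of that clause are true, and the clause is served. Thus some $Y_{u,v}$, with $v$ in $\varphi_{ij}$, is adjacent both to a holder of $\xi_{u,i}$ and to a holder of $\xi_{u,j}$.

The holder sets of $\xi_{u,1},\dots,\xi_{u,q}$ are disjoint and connected. Different pairs $i<j$ are joined through different $Y$ variables. This is a $K_q$ minor, contradicting (G2).

**Step 3: choosing a leaf and a separator.** Start at the root $u_0$. For $s<h$, choose a clause $c_s$ that is unserved at $u_s$, and put $u_{s+1}=u_sc_s$. Write

$$\ell=u_h,\qquad c_h=c_*,\qquad \xi_s=\xi(u_s).$$

The symbols $\xi_0,\dots,\xi_h$ are independent, and $F_\ell=1$ exactly when $\xi_s=c_s$ for every $s$.

By (G1), two of the $q$ variables $Z_{\ell,i}$ are nonadjacent. Call them $Z$ and $Z'$. Their subtrees in $T$ are disjoint. Let $B$ be the separator of an edge on the path between those subtrees. Then $B$ contains neither variable, separates them in $G(T)$, lies in a clique, and has size less than $q$.

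**Step 4: $B$ does not determine $F_\ell$.** The variables of $B$ hold at most $2(q-1)<h+1$ symbols. Let $t$ be the largest index such that $B$ contains no holder of $\xi_t$.

For $t\le s<h$, the set $B$ contains a holder of $\xi_{s+1}$. Its variables are pairwise adjacent and $c_s$ is unserved. Therefore

$$B\text{ contains no }Y_{u_s,v}\text{ with }v\text{ in }c_s,\qquad t\le s<h. \tag{5}$$

Choose a clause $c'\ne c_t$ as follows. If $t=h$, any such clause will do. If $t<h$, require that $B$ contain

- no $Y_{u_t,v}$ with $v$ in $c'$, and
- no $Y$ or $Z$ variable of $u_tc'$ or of its descendants.

Each variable of $B$ excludes clauses from at most one copy of $\varphi$. Since $\binom q2>q$, some copy is unaffected and does not contain $c_t$. Take $c'$ from it.

Let $\mathcal A$ be the event that $\xi_s=c_s$ for all $s$ and all coins of $\ell$ are zero. It has probability

$$\beta=N^{-(h+1)}2^{-q}.$$

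On $\mathcal A$, change $\xi_t$ to $c'$ and keep all other symbols and coins fixed. This is a probability-preserving injection, and it changes $F_\ell$ from one to zero. It changes no variable of $B$:

- No $X$ variable of $B$ holds $\xi_t$.
- The $Y$ variables of $u_s$ with $s<t$ are unaffected.
- The $Y$ variables in $B$ of $u_s$ with $s\ge t$ equal $\bot$ before the change, by (5). They equal $\bot$ afterwards by the choice of $c'$ if $s=t$, and by inactivity if $s>t$.
- The $Z$ variables of $\ell$ are zero in both outcomes.
- Nodes that become active have no $Y$ or $Z$ variable in $B$. All remaining nodes are inactive in both outcomes.

Put $\pi=\Pr(F_\ell=1\mid B)$. Summing over the values $z$ of $B$, we obtain

$$\mathbb E\min\{\pi,1-\pi\}=\sum_z\min\{\Pr(B=z,F_\ell=1),\ \Pr(B=z,F_\ell=0)\}\ge\beta. \tag{6}$$

**Step 5: the resulting error.** The coins of $Z$ and $Z'$ are independent of $(B,F_\ell)$. Given $B$, the covariance of $Z$ and $Z'$ is therefore $\pi(1-\pi)/4$. For two bits, the $\ell_1$ distance between the joint law and the product of its marginals is four times the absolute covariance. By (3), Pinsker's inequality, Jensen's inequality and (6),

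$$\mathrm{err}(T)\ge I(Z,Z'\mid B)\ge\tfrac12\big(\mathbb E\,\pi(1-\pi)\big)^2\ge\beta^2/8\ge N^{-(5q+4)}\ge\theta.$$

This is a contradiction. ∎

### 5.3 Larger treewidth and binary variables

The first transformation multiplies the gap by $g$. Let $P$ have domains of size at most $d$. Replace each variable by $g$ *shares* in $\mathbb Z_{2d}$, uniformly random subject to summing to its value. Use independent randomness for different variables, and call the result $P^{(g)}$. If $P$ is 2-JT representable, expanding its cliques shows that $P^{(g)}$ is $(3g-1)$-JT representable.

**Lemma 10.** *A junction tree for $P^{(g)}$ with cliques of size less than $gq$ and error less than $\log2$ can be converted efficiently into one for $P$ with cliques of size less than $q$ and the same error.*

*Proof.* Given all other shares, two shares of one variable have mutual information at least $\log(2d)-\log d=\log2$. By (3) they are adjacent. By (G1), the cliques containing all shares of a variable form a nonempty subtree.

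Call a variable *complete* in a set of shares if the set contains all its shares. Replace each clique by its complete variables. This gives a junction tree with cliques of size less than $q$.

A set of $a$ shares in which the variables $A$ are complete has entropy $H(A)+(a-|A|)\log(2d)$. Each share, and each complete variable, occurs in exactly one more clique than separator. The additional terms therefore cancel in (2). ∎

The second transformation makes $P_{\varphi,q}$ binary. Encode the values of each $X$ and $Y$ variable injectively by vectors $y\in\mathbb F_2^L$, where $L=\lceil\log_2N^2\rceil+1$. For an $X$ variable, let exactly one codeword begin with 1. Its code has at least three words, so no nonzero translation maps the code to itself.

Replace the variable by the *block* $(r,y_1+r,\dots,y_L+r)$, with a fresh fair bit $r$. Leave the $Z$ variables unchanged. If $\varphi$ is satisfiable, the resulting distribution is $(3L+2)$-JT representable.

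**Lemma 11.** *A junction tree for this binary distribution with cliques of size less than $q$ and error less than $\theta$ can be converted efficiently into one for $P_{\varphi,q}$ with the same two properties.*

*Proof.* We first show that every block induces a connected subgraph. Suppose that a block splits into nonempty sets $A,A'$ with no edge between them. Let $O$ be all bits outside the block. Flipping the bits in $A$ adds a nonzero vector $z$ to the decoded value.

Let $P$ denote the binary distribution. Let $P'$ draw $O$ from $P$, and then draw $A$ and $A'$ independently from their conditional laws. We have

$$I(A,A'\mid O)=KL(P,P')\ge-\log P'(\mathrm{supp}\,P)\ge1-P'(\mathrm{supp}\,P).$$

If the decoded value is $y$ with conditional probability $p$ under $P$, then it is $y+z$ with conditional probability at least $p^2/4$ under $P'$. To see this, take $A$ from the encoding of $y$ with $r=1$, and $A'$ from its encoding with $r=0$.

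A $Y$ variable is determined by $O$, so $P'$ leaves the support with probability at least $1/4$. For an $X$ variable, choose a codeword $y$ such that $y+z$ is not a codeword. Its probability is at least $N^{-2}$, so Jensen's inequality gives probability at least $N^{-4}/4$ of leaving the support. Both bounds exceed $\theta$, contradicting (3).

Now enlarge each clique to contain every block that it meets. Since blocks are connected, this is again a junction tree. Its error is no larger, because it admits every factorization that the old tree admitted. Each clique contains fewer than $q$ blocks. A block is equivalent to its original variable together with an independent bit, and the entropies of these bits cancel in (2). ∎

We use the randomized ETH in the following form, which follows from the usual one by sparsification [11]: no bounded-error randomized algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$.

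**Theorem 12.**

1. *Unless NP = RP, there is no efficient learner of any constant width for any fixed treewidth $k\ge2$. Here the domain size is part of the input.*
2. *Under the randomized ETH, for every fixed $k\ge2$ there is no efficient learner of width*
$$\frac{k\log n}{400\log\log n}$$
*for all sufficiently large $n$. This holds even when $d\le(\log n)^8$.*
3. *Under the randomized ETH, no learner for binary variables that takes $k$ as input and runs in time $(n/\varepsilon)^{k^{O(1)}}$ has width $2^{k/25}$ for all sufficiently large $k$ and all $n$.*

*Parts 1 and 2 hold even if error $\sqrt n$ is allowed.*

*Proof.* Each reduction runs the learner for its stated time, converts the output, and tests all candidate assignments. It accepts only if one satisfies $\varphi$, so it never accepts an unsatisfiable formula. We may assume that $m$ is large.

For parts 1 and 2, put $g=\lfloor(k+1)/3\rfloor$, so that $3g-1\le k\le4g$. Take $M=N^{18q}$ independent copies of $P_{\varphi,q}^{(g)}$. The resulting distribution has $n=gn_0M$ variables and domains of size at most $2N^2$. If $\varphi$ is satisfiable, it is $k$-JT representable by Lemma 8.

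Suppose that the learner returns a tree with cliques of size less than $gq$ and error at most $\sqrt n$. By independence and (2), this error is the sum of the errors of the tree's restrictions to the $M$ copies. Moreover,

$$\sqrt n=\sqrt{gn_0}\,N^{9q}<N^{12q}=M\theta.$$

So some restriction has error less than $\theta$. Lemmas 10 and 9 then yield a satisfying assignment.

(1) For a learner of constant width $w$, take $q=\max\{4,w+2\}$. The reduction runs in time polynomial in $m$, which puts 3-SAT in RP.

(2) Take $q=\lceil\sqrt m\rceil$. For large $m$ we have $N\le m^2$, and hence

$$\log n\le42q\log m+\log g,\qquad \log\log n\ge\tfrac12\log m.$$

The learner's width is thus at most $4g\cdot85q/400<gq-1$. Also $2N^2\le(\log n)^8$. The reduction takes time $2^{O(\sqrt m\log m)}=2^{o(m)}$.

(3) Take $q=\lceil\sqrt m\rceil$, use the binary distribution, and set $\varepsilon=\theta/2$ and $k=3L+2\le12\log_2m+8$. For large $m$, we have $2^{k/25}<q-1$. Lemmas 11 and 9 yield a satisfying assignment when one exists. The running time is $2^{\sqrt m(\log m)^{O(1)}}=2^{o(m)}$. ∎

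## 6 Relation to prior work and conclusions

The table compares guarantees for learning a junction tree from samples of a $k$-JT representable distribution.

| Approach | Additional requirement | Output width | Time for fixed $k$ |
|---|---|---|---|
| Chow–Liu [4, 8] | $k=1$ | $1$ | polynomial |
| Narasimhan–Bilmes [15] | information estimates for large sets | $k$ | exponential in general |
| Chechetka–Guestrin [6] | strong connectivity | $k$ | polynomial |
| Theorem 7 | none | $O(k\log n/\log\log n)$ | polynomial |
| Theorem 12, for $k\ge2$ | none; $d$ may be polylogarithmic | $o(k\log n/\log\log n)$ | not polynomial, under the randomized ETH |

The closest work is [6], from which we take the local tests of Section 3.1. Its authors observed that assembling the tree leads to an exact cover problem, and they avoided it through strong connectivity. Theorem 12 shows that the difficulty is inherent and survives any constant increase in width. Our halving of boundaries comes from [16]. Keeping every separator of a balanced recursion, as in [5], would give width $O(k\log n)$. Lemma 5 and the grouping of splits save the further factor $\log\log n$.

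Other positive results maximize likelihood approximately [12], bound the strength of interactions [1, 13], or assume a known skeleton [3]. The hardness result of Srebro [17] concerns data that need not fit any thin model. Hardness is also known for finding Bayesian networks with few parameters [7], even when one is promised to exist [2]. Those results concern a different output class and give no growing gap in treewidth. A related combinatorial difficulty appears in the work of Gottlob and Greco [10], who show that it is NP-hard to decide whether some graph of treewidth three makes every set in a given family connected.

For every fixed $k\ge2$, Theorems 7 and 12 identify $\Theta(k\log n/\log\log n)$ as the best width achievable in time polynomial in $n$, $d$ and $1/\varepsilon$, under the randomized ETH. The lower bound concerns junction trees over the observed variables. It does not apply to outputs with hidden variables or to other tractable representations. It also requires $d$ or $k$ to grow. When both are fixed, Theorem 7 gives models of almost linear size, and whether the width can then be made independent of $n$ remains open.
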